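# The Critical Exploration Rate of Monte-Carlo Tree Search by Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

The BAI-MCTS algorithms of Kaufmann and Koolen find the best move in a game tree with $n$ stochastic leaves by propagating confidence intervals. Their exploration rate contains a term $\ln n$, which was suspected to be an artifact of a union bound. We determine how much of this term is needed. On every tree whose leaves have depth at least three, the worst-case answer is $\ln W$, where $W\ge\sqrt{n/2}$ is the size of the largest certificate for a move. We also obtain the worst-case failure probability up to a factor $1+o(1)$. On random trees there is a sharp transition at an explicit fraction of $\ln n$, equal to $\log_2(\sqrt5-1)\approx0.306$ for binary trees and Kullback-Leibler intervals. Above it, the best move is found with probability tending to one. Below it, no best arm identification procedure at the root does asymptotically better than guessing, however long it runs.

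## 1 Introduction

Consider a two-player zero-sum game tree whose $n$ leaves can only be evaluated through noisy play-outs. The task is to name the best move at the root, with failure probability at most $\delta$. Kaufmann and Koolen [KK17] solve it with an architecture called BAI-MCTS. Each leaf receives a confidence interval, the intervals are propagated by minimax, and a best arm identification (BAI) algorithm chooses the move to explore.

The width of the intervals is set by an exploration rate. Its leading term $\ln(n/\delta)$ comes from a union bound over the leaves, and the same factor multiplies the sample complexity. Section 3.1 of [KK17] suggests that the dependence on $n$ may be due only to the analysis, and advises a rate without it. We show that the dependence is real, and find how far it can be reduced.

### 1.1 The model

The root of the tree is a MAX node, and its children are called *moves*. MAX and MIN levels alternate, and every internal node has at least two children. For a vector $y$ of leaf values, $V_s(y)$ is the minimax value of node $s$.

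Each leaf $\ell$ carries an independent infinite sequence of i.i.d. Bernoulli samples with unknown mean $\mu_\ell\in[0,1]$. Drawing $\ell$ reveals its next sample. We write $V_s=V_s(\mu)$ and assume that a unique move $s^*$ maximizes $V_s$. We study exact identification, the case $\epsilon=0$ of [KK17]. A run *fails* unless it stops and returns $s^*$. An algorithm is *$\delta$-correct* if it fails with probability at most $\delta$ on every instance.

**Related work.** The model is due to Teraoka et al. [THT14], and Garivier et al. [GKK16] study it at depth two. Interval propagation at arbitrary depth was analyzed in [KK17] and by Huang et al. [HASM17], both with a union bound over all leaves. Later work treats asymptotic optimality as $\delta\to0$ [KK21], thresholding [NNKT26], fixed budgets [LNJ26] and two fidelities [CC26]. At depth one, specially designed algorithms avoid charging every arm for the union bound [KKS13, JMNB14, SJR17]. We know of no earlier lower bound on the exploration rate that interval propagation requires.

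For random trees we build on the recursion of Pearl [P80], whose scaling limit is given in [ADN05]. That minimax can amplify independent evaluation errors is the game tree pathology of Nau [N82] and Pearl [P83]. It is a case of noise sensitivity [BKS99, MO03]. In those works the noise is imposed from outside. Here the algorithm may draw as many samples as it likes, and the lasting noise is created by its own sampling rule.

**Our contribution.** We locate two thresholds. In both cases the upper bound is attained by the algorithms of [KK17], and the lower bound holds whatever BAI algorithm is used at the root.

- In the worst case, $\ln(n/\delta)$ can be replaced by $\ln(W/\delta)$, and this is optimal when all leaves have depth at least three (Theorem 3). On these trees, the union bound over one certificate is asymptotically exact (Theorem 4).
- On the random trees used as benchmarks in [THT14, KK17], the success probability passes from chance level to one at an explicit multiple of $\ln n$, within a window of width $O(\ln\ln n)$ (Theorem 7).

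On full binary trees with Kullback-Leibler intervals, the coefficient of $\ln n$ thus drops from $1$ to $1/2$ in the worst case, and to about $0.306$ on random instances.

## 2 Interval-based tree search

### 2.1 Confidence intervals and representative leaves

After $k\ge1$ samples with empirical mean $\hat\mu_k$, a leaf has the interval
$$[L(k),U(k)]=\{x:\ k\,d(\hat\mu_k,x)\le\beta(k)\}.$$
The function $d$ is either $2(x-y)^2$ (*Hoeffding intervals*) or the binary relative entropy $\mathrm{kl}(x,y)$ (*KL intervals*). The former are analyzed in [KK17], and the latter are used in its experiments. Our theorems cover both. Unless stated otherwise,
$$\beta(k)=B+a\ln(1+\ln k),\qquad B\ge1,\quad a\ge0. \tag{1}$$
The rate proved correct in [KK17] has $B=\ln\frac n\delta+3\ln\ln\frac n\delta$ and $a=3/2$. The recommended rate has $B=\ln\frac1\delta$ and $a=1$.

The current interval $[L_s,U_s]$ of a node is obtained by applying $V_s$ to the current lower bounds and to the current upper bounds of the leaves. The *representative leaf* of a node is reached by descending to the child with the largest upper bound at MAX nodes, and to the child with the smallest lower bound at MIN nodes. Ties are broken by a fixed rule.

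### 2.2 The architecture

A *BAI-MCTS algorithm* first draws each leaf once. In each later round it selects a move and draws the representative leaf of that move. The rules for selecting, stopping and recommending are arbitrary, and may use all the samples seen so far.

The two instances studied in [KK17] compute a candidate move $\underline b_t$ in round $t$.

- In **UGapE-MCTS**, $\underline b_t$ minimizes the index $\max_{s'\ne s}U_{s'}-L_s$ over moves $s$.
- In **LUCB-MCTS**, $\underline b_t$ is the move whose representative leaf has the largest empirical mean.

The challenger $\underline c_t$ has the largest upper bound among the other moves. Both algorithms return $\underline b_t$ as soon as $U_{\underline c_t}<L_{\underline b_t}$. Until then, they select whichever of these two moves has the longer interval.

### 2.3 Two basic properties

All our lower bounds start from the following property, which [KK17, Appendix D] uses to bound the number of draws.

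**Lemma 1.** *After initialization, whenever a leaf is drawn, its interval contains the interval of each of its ancestors other than the root.*

*Proof.* If the descent goes from a MAX node $s$ to its child $c$, then $U_s=U_c$ and $L_s\ge L_c$. MIN nodes are symmetric. ∎

Suppose that a non-root ancestor of $\ell$ keeps its lower bound at most $v$. Then $\ell$ is never drawn again once its own lower bound exceeds $v$. If that bound is wrong, it is never corrected.

For the upper bounds, define from the whole sample sequence of each leaf
$$\overline\mu_\ell=\sup_kL_\ell(k),\qquad \underline\mu_\ell=\inf_kU_\ell(k).$$
Both endpoints converge to $\mu_\ell$, so $\underline\mu_\ell\le\mu_\ell\le\overline\mu_\ell$ almost surely. At all times $L_s\le V_s(\overline\mu)$ and $U_s\ge V_s(\underline\mu)$. The next lemma is proved in Appendix A.

**Lemma 2.** *Let $\beta$ be positive with $\beta(k)=o(k)$. If $V_{s^*}(\underline\mu)>V_s(\overline\mu)$ for every move $s\neq s^*$, then UGapE-MCTS and LUCB-MCTS stop and return $s^*$.*

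**An example.** The algorithms of [KK17] accept any payoffs in $[0,1]$, so in this example we allow constant leaves. Take $K$ moves with two leaves each. Both leaves of the best move equal $0.504$. Every other move has a fair coin and a leaf equal to $0.508$. Use Hoeffding intervals and the recommended rate with $\delta=0.1$.

A coin that starts with seven ones has $L(7)>0.5084$, so it is never drawn an eighth time. Its move then keeps an upper bound of at least $0.508$, and the best move is never returned. Both algorithms therefore fail with probability at least $1-(1-2^{-7})^{K-1}$. This exceeds $\delta$ at $K=15$, and exceeds $0.9$ at $K=300$.

## 3 Worst-case analysis

### 3.1 Certificates and the critical rate

A *certificate* for a move $s_1$ is a pair $(P^+,P^-)$ of sets of leaves, built from the proof sets of [HASM17].

- $P^+$ is reached from $s_1$ by keeping one child at each MAX node and all children at each MIN node.
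- $P^-$ is reached from all the other moves by keeping one child at each MIN node and all children at each MAX node.

For every $y$ we have $V_{s_1}(y)\ge\min_{P^+}y$, and $V_s(y)\le\max_{P^-}y$ for the other moves $s$. Keeping optimal children gives a certificate for $s^*$ with $\min_{P^+}\mu>\max_{P^-}\mu$.

Let $W$ be the largest value of $|P^+|+|P^-|$. Call a certificate leaf *guarded* if it lies in $P^-$ at depth at least two, or in $P^+$ at depth at least three. Let $W^\circ$ be the largest number of guarded leaves in a certificate. If all leaves have depth at least three, then $W^\circ=W$.

**Theorem 3.** *Let $\delta\le1/8$. There are constants $c,C>0$, depending only on $a$, such that on every tree:*

*(a) if $a>1$ and $e^B/B\ge CW/\delta$, then UGapE-MCTS and LUCB-MCTS are $\delta$-correct;*

*(b) if some BAI-MCTS algorithm is $\delta$-correct, then $e^B(1+\ln B)^a\ge c\,W^\circ/\delta$.*

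When $a>1$ and $W^\circ=W$, the smallest admissible $B$ is therefore
$$\ln(W/\delta)+O\big(\ln\ln(W/\delta)\big).$$

For the two algorithms of [KK17] we can be more precise. For a single leaf with mean $\theta\in(0,1)$, let
$$\alpha^+(\theta)=\mathbb P_\theta(\exists k:L(k)>\theta),\qquad \alpha^-(\theta)=\mathbb P_\theta(\exists k:U(k)<\theta).$$
Let $\alpha=\sup_\theta\alpha^+(\theta)=\sup_\theta\alpha^-(\theta)$, and
$$\Psi=\sup_{\theta}\ \max_{(P^+,P^-)}\Big[1-(1-\alpha^-(\theta))^{|P^+|}(1-\alpha^+(\theta))^{|P^-|}\Big]\ \le\ W\alpha .$$

**Theorem 4.** *Let $\beta$ be any positive function with $\beta(k)=o(k)$. For UGapE-MCTS and for LUCB-MCTS, the supremum over instances of the failure probability is at most $\Psi$. If all leaves have depth at least three, it is at least $(1-9\alpha)\Psi$.*

### 3.2 Comparison with earlier guarantees

The analysis of [KK17] bounds the failure probability by $2n\alpha$. Restricting the union bound to a certificate is the easy half of our results. The idea appears at depth two, for another stopping rule, in [GKK16, Proposition 6]. The lower bounds have three consequences.

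**At most half of $\ln n$ can be removed when $W^\circ=W$.** Put $w^+=w^-=1$ at leaves. At a MAX node, let $w^+$ be the maximum and $w^-$ the sum of the children's values. At a MIN node, do the reverse. By induction, a node has at most $w^+w^-$ leaves. At the root, $W\ge w^+$ and $W\ge w^-/2$, so $W\ge\sqrt{n/2}$. This order is attained by the full $b$-ary tree of depth $D$, for fixed $b$, where
$$W=b^{\lfloor D/2\rfloor}+(b-1)\,b^{\lfloor (D-1)/2\rfloor}.$$

**On some trees none of it can be removed.** With $K$ moves of two leaves each, $W^\circ=n/2-1$. Give mean $1$ to the leaves of one move and mean $0$ to the rest. The complexity term of [KK17] is then $H^*=n$. With Hoeffding intervals, their stopping rule needs more than $B/2$ draws below each bad move. So every $\delta$-correct tuning (1) of their algorithms uses at least $(\frac14-o(1))H^*\ln(n/\delta)$ samples as $K\to\infty$. Their upper bound has leading term $8H^*\ln(n/\delta)$.

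**For bounded payoffs and Hoeffding intervals, $a>1$ is necessary.** In the example of Section 2.3, replace $0.508$ by $\frac12$, replace $0.504$ by $\frac12-\eta$, and give the coins mean $\frac12-2\eta$. By the Kolmogorov-Erdős test [E42], a simple random walk almost surely exceeds $\sqrt k\,\phi(k)$ infinitely often if $\phi$ is nondecreasing and $\sum_k\phi(k)e^{-\phi(k)^2/2}/k=\infty$. This applies to $\phi=\sqrt{2\beta}$ when $a\le1$. Some interval of a fair coin then misses $\frac12$, and by symmetry the first such interval lies above $\frac12$ with probability $\frac12$. Letting $\eta\to0$ shows that the worst-case failure probability is at least $1-2^{1-K}$, for every $B$.

### 3.3 A hard instance

Fix a certificate for $s_1$, and call the other moves $s_2,\dots,s_K$. Fix $\theta$ and $\eta>0$ with $\theta\pm2\eta\in(0,1)$. Define $\mu$ as follows.

1. The certificate leaves below $s_i$ have mean $\theta+\eta/i$.
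2. Each internal move $s_i$ with $i\ge2$ has a child outside the certificate. Choose one, call it a *guard*, and give it value $\theta+2\eta$.
3. Each internal child of $s_1$ likewise receives a guard, of value $\theta-2\eta$.
4. All remaining leaves have mean $0$ below $s_1$, and mean $1$ below the other moves.

To give a guard its value, assign that mean to one of its leaves. Its other leaves get mean $0$ if they branch off the path to that leaf at a MAX node, and mean $1$ otherwise. The intervals of leaves with mean $0$ or $1$ are always valid. So each bound of a guard is valid whenever the corresponding bound of its one random leaf is valid.

We have $V_{s_i}=\theta+\eta/i$, so $s^*=s_1$. The guard $z$ of a guarded leaf $\ell$ is the one attached to an ancestor of $\ell$. Following the path to $\ell$, and applying Lemma 1 to the parent of $z$, gives at all times after initialization:
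$$\ell\in P^-\text{ below }s_i:\qquad U_{s_i}\ge\min(U_\ell,U_z,1),\quad\text{and $\ell$ is drawn only if }L_\ell\le L_z; \tag{2}$$
$$\ell\in P^+:\qquad L_{s_1}\le\max(L_\ell,L_z,0),\quad\text{and $\ell$ is drawn only if }U_\ell\ge U_z. \tag{3}$$

### 3.4 Proof of Theorem 4

Call $\theta$ *generic* if it is not one of the countably many possible endpoints of a leaf interval.

**Upper bound.** Take a certificate for $s^*$ and a generic $\theta$ with $\max_{P^-}\mu<\theta<\min_{P^+}\mu$. The event $\{\exists k:L(k)>\theta\}$ is increasing in the samples, so it has probability at most $\alpha^+(\theta)$ for each $\ell\in P^-$. Outside this event $\overline\mu_\ell<\theta$, because $\theta$ is generic and $L_\ell(k)\to\mu_\ell<\theta$. Symmetrically, each $\ell\in P^+$ has $\underline\mu_\ell>\theta$ with probability at least $1-\alpha^-(\theta)$. The leaves are independent, so Lemma 2 applies with probability at least $1-\Psi$.

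**Lower bound.** We may assume $\alpha\le1/9$. Use the hard instance with a generic $\theta$. Call $\ell\in P^-$ *trapped* if some interval in its sequence misses $\theta+2\eta$ and the first such interval lies above it. Call $\ell\in P^+$ trapped if some interval misses $\theta-2\eta$ and the first such interval lies below it. Let $E^\pm$ be the event that $P^\pm$ contains a trapped leaf.

On $E^-$, let $\ell$ be the first trapped leaf of $P^-$ in a fixed order, and let $s_i$ be its move. Suppose that these four bounds are valid at all times:

- both bounds of the guard of $\ell$;
- the lower bounds of a fixed leaf of $P^+$ and of its guard.

Given the samples of $P^-$, this has probability at least $1-4\alpha$. By (2), $\ell$ is not drawn again after its first interval above $\theta+2\eta$. Hence $U_\ell\ge\theta+2\eta$ at all times. By (2) and (3),
$$U_{s_i}\ge\theta+2\eta>\theta+\eta\ge L_{s_1}$$
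at all times, so $s_1$ is never returned.

On $E^+$, use both bounds of the guard of the first trapped leaf of $P^+$, and the upper bounds of a fixed certificate leaf below $s_2$ and of its guard. With conditional probability at least $1-4\alpha$, we get $L_{s_1}\le\theta-2\eta<U_{s_2}$ at all times. The failure probability is therefore at least
$$\mathbb P(E^+\cup E^-)-4\alpha\big(\mathbb P(E^+)+\mathbb P(E^-)\big)\ \ge\ (1-8\alpha)\,\mathbb P(E^+\cup E^-).$$

Now let $\eta\to0$. Consider a finite sample path whose first interval missing $\theta$ lies above $\theta$. Since $\theta$ is generic, this path traps a leaf of $P^-$ for all small $\eta$. By Fatou's lemma, the lower limit of the probability that this leaf is trapped is at least
$$\mathbb P_\theta\big(\exists k:L(k)>\theta,\ \ \forall k:U(k)\ge\theta\big)\ \ge\ (1-\alpha)\,\alpha^+(\theta).$$
The last step is Harris' inequality for two increasing events. Leaves of $P^+$ are symmetric.

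For $p_\ell\in[0,1]$, the function $t\mapsto1-\prod_\ell(1-tp_\ell)$ is concave on $[0,1]$ and vanishes at $0$. So the lower limit of $\mathbb P(E^+\cup E^-)$ is at least $1-\alpha$ times the bracket in the definition of $\Psi$. Finally, $\alpha^\pm$ are lower semicontinuous, again by Fatou's lemma, so the supremum may be restricted to generic $\theta$. Since $(1-8\alpha)(1-\alpha)\ge1-9\alpha$, the result follows. ∎

### 3.5 Proof of Theorem 3

We need two estimates for a single leaf, proved in Appendix B. Their constants depend only on $a$.

**Lemma 5.** *If $a>1$, then $\alpha\le CBe^{-B}$.*

**Lemma 6.** *For every $B\ge1$ there are $\eta\in(0,\frac18]$, numbers $\frac12+2\eta\le v<x\le1$ and an integer $k_0$ such that $\sigma=\inf\{k:L(k)>v\}$ satisfies:*

*(i) $\mathbb P_{1/2+2\eta}(\sigma<\infty)\le1/8$;*

*(ii) $\mathbb P_x(\sigma\le k_0)\ge7/8$;*

*(iii) if $|p-\frac12|\le\eta$ and $\sigma\le k_0$, the likelihood ratio of mean $x$ to mean $p$ on the first $\sigma$ samples is at most $\Lambda=Ce^B(1+\ln B)^a$.*

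Part (a) follows from Theorem 4 and Lemma 5.

For part (b) we use the standard second moment method on a mixture of alternatives. Take a certificate with $W^\circ\ge1$ guarded leaves. Let $\mu$ be the hard instance with $\theta=\frac12$ and with $\eta$ from Lemma 6. A set $S$ of at least $W^\circ/2$ guarded leaves lies within $P^-$ or within $P^+$. Suppose first that $S\subseteq P^-$.

For $\ell\in S$, let $\mu^\ell$ be $\mu$ with the mean of $\ell$ replaced by $x$. The move above $\ell$ then has value $\frac12+2\eta$ and is the unique best move. Let $A$ be the event that the algorithm returns a move other than $s_1$. Then $\mathbb P_\mu(A)\le\delta$ and $\mathbb P_{\mu^\ell}(A)\ge1-\delta$.

Let $A_\ell$ be the event that $A$ holds, $\sigma_\ell\le k_0$, and $\ell$ is drawn at most $\sigma_\ell$ times. By (2), the last condition holds if the lower bound of the guard of $\ell$ never exceeds $v$. So (i) and (ii) give
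$$\mathbb P_{\mu^\ell}(A_\ell)\ge1-\delta-\tfrac14\ge\tfrac12 .$$

Let $R_\ell$ be the likelihood ratio in (iii), with $p=\mu_\ell$, if $\sigma_\ell\le k_0$. Let $R_\ell=0$ otherwise. The event $A_\ell$ depends on the samples of $\ell$ only through the first $\sigma_\ell$, so
$$\tfrac12\le\mathbb P_{\mu^\ell}(A_\ell)=\mathbb E_\mu[R_\ell\mathbf 1_{A_\ell}]\le\mathbb E_\mu[R_\ell\mathbf 1_A].$$
Under $\mu$, the $R_\ell$ are independent, have mean at most $1$, and are bounded by $\Lambda$. Averaging over $S$ and applying Cauchy-Schwarz gives
$$\tfrac14\le\delta\,\big(1+\Lambda/|S|\big).$$
Since $\delta\le1/8$, we obtain $\Lambda\ge|S|/(8\delta)\ge W^\circ/(16\delta)$.

If $S\subseteq P^+$, replace the mean of $\ell$ by $1-x$. Then $s_1$ drops to value $\frac12-2\eta$ and $s_2$ becomes the unique best move. The same argument applies, using (3) and Lemma 6 with zeros and ones exchanged. ∎

## 4 Random trees

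The hard instance is tuned to the intervals. We now show that a term proportional to $\ln n$ is also needed on typical instances.

### 4.1 A sharp transition

Take the full $b$-ary tree of depth $D$, so that $n=b^D$, with i.i.d. uniform means. Probabilities in this section are over both the means and the samples. Define $\xi\in(\frac12,1)$ and $\lambda$ by
$$\xi^b+\xi=1,\qquad \lambda=b\,\xi^{b-1}=\frac{b(1-\xi)}{1-\xi^b}>1 .$$

For KL intervals put $\kappa(\theta)=1$. For Hoeffding intervals put
$$\kappa(\theta)=\frac{1}{2(1-2\theta)}\ln\frac{1-\theta}{\theta}\ \ge 1,$$
extended by continuity at $\frac12$. In both cases $\kappa(\theta)=\kappa(1-\theta)$, and
$$\mathrm{kl}(x,\theta)\ge\kappa(\theta)\,d(x,\theta),\quad\text{with equality at }x=1-\theta. \tag{4}$$
For Hoeffding intervals this is the refined Pinsker inequality of [OW05]. Write $\kappa=\kappa(\xi)$.

**Theorem 7.** *Fix $b\ge2$ and $a\ge0$. Let $D\to\infty$, with $B\ge1$ depending on $D$.*

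*(a) If $\kappa B-D\ln\lambda\to+\infty$, then UGapE-MCTS and LUCB-MCTS return the best move with probability tending to one.*

*(b) If $\kappa B\le D\ln\lambda-4\ln D$, then every BAI-MCTS algorithm returns the best move with probability at most $1/b+o(1)$.*

The critical value of $B/\ln n$ is thus $(\log_b\lambda)/\kappa$:

| | $b=2$ | $b=3$ | $b=10$ |
|---|---|---|---|
| KL intervals | 0.306 | 0.304 | 0.296 |
| Hoeffding intervals | 0.300 | 0.290 | 0.244 |

For every fixed $\delta\le1/e$, the recommended rate falls under (b). On deep random trees it is asymptotically no better than choosing a move at random.

### 4.2 Three lemmas

The first lemma measures how often a leaf is placed on the wrong side of a threshold. It is proved in Appendix B.

**Lemma 8.** *Consider one leaf with a uniform mean $\mu$.*

*(i) If $L(k)>\theta$, the posterior probability of $\{\mu\le\theta\}$ given the first $k$ samples is at most $e^{-\kappa(\theta)B}$. Moreover, $\mathbb P(\mu\le\theta<\overline\mu)$ and $\mathbb P(\underline\mu<\theta\le\mu)$ are both at most $e^{-\kappa(\theta)B}$.*

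*(ii) Let $v=1-\xi$. There is $c=c(a,b)>0$ such that, for every $B\ge1$, some $\eta\ge c/B$ and $v^+\in[v+\eta,1)$ satisfy*
$$\mathbb P(\overline\mu\le v^+)\ge v+\eta,\qquad \mathbb P(\mu\le v-\eta,\ \overline\mu>v^+)\ge cB^{-3}e^{-\kappa B}.$$

The other two lemmas concern the tree and are proved in Appendix C. Fix $\theta$. For a non-root node $s$, let $X_s=\mathbf 1\{V_s\le\theta\}$ if its parent is MAX, and $X_s=\mathbf 1\{V_s>\theta\}$ otherwise. Then $X_s=1-\prod_cX_c$, the product being over the children of $s$. So the mean $x_j$ of $X_s$ at height $j$ satisfies
$$x_{j+1}=f(x_j),\qquad f(x)=1-x^b,$$
with $x_0=\theta$ for odd $D$ and $x_0=1-\theta$ for even $D$.

Moves have height $h=D-1$, and their values have the distribution function $F(\theta)=x_h$. More generally, for any i.i.d. leaf values $Y_\ell$ and any move $s$,
$$\mathbb P(V_s(Y)\le\theta)=F\big(\mathbb P(Y_\ell\le\theta)\big), \tag{5}$$
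and the same holds with strict inequalities. The next lemma is a form of the scaling in [P80, ADN05].

**Lemma 9.** *For every $\rho>0$ there is $C=C(\rho,b)$ such that, whenever $F(\theta)\in[\rho,1-\rho]$:*

*(i) $x_0,\dots,x_h\in[1/C,1-1/C]$ and $\sum_{j\le h}|x_j-\xi|\le C$;*

*(ii) $F'(\theta)\le C\lambda^h$ and $|x_0-\xi|\le C\lambda^{-h}$.*

**Lemma 10.** *Let $(\mu_\ell,Z_\ell)$ be i.i.d. pairs with $\mu_\ell$ uniform, and let $F(\theta)\in[\rho,1-\rho]$ for a fixed $\rho>0$. The law of the pairs and $\theta$ may depend on $D$. Put $\pi=\mathbb P(\mu_\ell\le\theta\mid Z_\ell)$. If $\lambda^h\,\mathbb E[\pi(1-\pi)]\to\infty$, then for each move $s$,*
$$\mathrm{Var}\big(\mathbb P(V_s\le\theta\mid Z)\big)\to0 .$$

### 4.3 Proof of Theorem 7

Fix an integer $M$. The points $\theta_i=F^{-1}(i/M)$, for $0<i<M$, cut $[0,1]$ into $M$ cells. The values of the $b$ moves fall into these cells independently and uniformly. By Lemma 9, every $\theta_i$ is within $O(\lambda^{-h})$ of $\xi$ for odd $D$, and of $1-\xi$ for even $D$.

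**Part (a).** We have $\kappa(\theta_i)=\kappa+O(\lambda^{-h})$, so the hypothesis gives $p_i:=e^{-\kappa(\theta_i)B}=o(\lambda^{-h})$. By (5), Lemma 8(i), and Lemma 9 with $\rho=1/(2M)$,
$$\mathbb P\big(V_s\le\theta_i<V_s(\overline\mu)\big)\le F(\theta_i)-F(\theta_i-p_i)\to0 .$$
In the same way, $\mathbb P(V_s(\underline\mu)<\theta_i\le V_s)\to0$.

With probability at least $1-3\binom b2/M$, no two moves fall in equal or adjacent cells. There is then an $i$ with $V_s\le\theta_i<\theta_{i+1}\le V_{s^*}$ for all $s\ne s^*$. Outside an event of vanishing probability, this gives $V_s(\overline\mu)\le\theta_i<\theta_{i+1}\le V_{s^*}(\underline\mu)$, and Lemma 2 applies. Let $D\to\infty$ and then $M\to\infty$.

**Part (b).** Suppose that $D$ is even, and take $v,\eta,v^+$ from Lemma 8(ii). Since $B=O(D)$, we have $\eta\lambda^h\to\infty$.

Let $Z_\ell$ be the sample sequence of $\ell$, cut at the first $k$ with $L_\ell(k)>v^+$. If there is no such $k$, let $Z_\ell$ be the whole sequence. The pairs $(\mu_\ell,Z_\ell)$ are i.i.d. and do not depend on the algorithm.

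*Step 1: the algorithm sees no more than $Z$.* By (5), each move satisfies
$$\mathbb P(V_s(\overline\mu)\le v^+)\ge F(v+\eta).$$
The right side tends to one by Lemma 9(ii), because $F(v)=\xi$ and $\eta\lambda^h\to\infty$. So with probability $1-o(1)$, every move keeps $L_s\le v^+$ forever. By Lemma 1, no sample beyond a cut is then read. Up to an event of probability $o(1)$, the output is therefore a function of $Z$ and of the internal randomness of the algorithm.

*Step 2: $Z$ says almost nothing about the best move.* For large $D$, every $\theta_i$ lies in $[v-\eta,v^+]$. Let $\pi=\mathbb P(\mu_\ell\le\theta_i\mid Z_\ell)$. The sequence is cut exactly when $\overline\mu_\ell>v^+$, and then $\pi\le e^{-1}$ by Lemma 8(i). Hence
$$\mathbb E[\pi(1-\pi)]\ge\tfrac12\,\mathbb P(\mu_\ell\le\theta_i,\ \overline\mu_\ell>v^+)\ge\tfrac c2B^{-3}e^{-\kappa B}=\Omega(D\lambda^{-D}).$$
By Lemma 10, the conditional probability given $Z$ that a given move falls in a given cell tends to $1/M$ in probability. The move values are conditionally independent, and the best move lies in the highest occupied cell. So for each move $s$,
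$$\mathbb P(s^*=s\mid Z)\le\sum_{i=1}^M\frac1M\Big(\frac iM\Big)^{b-1}+o_{\mathbb P}(1)\le\frac1b+\frac1M+o_{\mathbb P}(1).$$
With Step 1, the success probability is at most $1/b+1/M+o(1)$. Let $M\to\infty$.

For odd $D$, the $\theta_i$ are close to $\xi=1-v$. Cut each sequence when its upper bound first falls below $1-v^+$, and use Lemma 8 with zeros and ones exchanged. Both steps carry over. ∎

## 5 Discussion

The nesting in Lemma 1 lets BAI-MCTS stop drawing leaves that look irrelevant. It also prevents the algorithm from correcting a leaf that looks irrelevant by accident. The exploration rate must therefore cover every leaf whose error could change the decision. The thresholds correspond to $W$ such leaves in the worst case and about $\lambda^D$ on a random tree. For the random trees tested in [KK17], with $b=10$ and $D=3$, one has $\lambda^D<8$. This suggests that much deeper trees are needed to observe the transition.

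**Future directions.** Our lower bounds concern the BAI-MCTS architecture with rates that depend on local counts. They do not cover rates that grow with the total time, or algorithms that re-examine abandoned leaves. Our upper bounds concern correctness and termination. Whether the sample complexity bound of [KK17] survives at the reduced rates remains open, as does the cost of unguarded leaves.

## A Proof of Lemma 2

There are $\theta$ and $g>0$ such that, at all times, $U_{s^*}\ge\theta+g$ and $L_s\le\theta-g$ for every other move $s$. If $\underline b_t\ne s^*$, then $U_{\underline c_t}\ge U_{s^*}>L_{\underline b_t}$. So no other move is returned.

Suppose that the algorithm never stops. The length of the interval of the drawn leaf tends to zero. By Lemma 1 and the selection rule, so do the lengths for $\underline b_t$ and $\underline c_t$. For large $t$, each of these two intervals lies above $\theta$ if it belongs to $s^*$, and below $\theta$ otherwise. If $\underline b_t=s^*$, the algorithm would stop. Hence $\underline b_t\ne s^*$, and $U_{\underline c_t}\ge U_{s^*}>\theta$ forces $\underline c_t=s^*$.

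In UGapE-MCTS, $\underline c_t$ now has the largest upper bound of all moves. Its index is at most $U_{\underline c_t}-L_{\underline c_t}$, which tends to zero. The index of $\underline b_t$ is at least $2g$. This contradicts the choice of $\underline b_t$.

In LUCB-MCTS, note that every node interval has positive length. So a move selected only finitely often is eventually neither $\underline b_t$ nor $\underline c_t$. For any other move, the representative leaf is the next leaf to be drawn below it, so its interval length tends to zero. This interval contains both its empirical mean and the interval of the move. The empirical mean is therefore eventually above $\theta$ for $\underline c_t$ and below $\theta$ for $\underline b_t$, again a contradiction. ∎

## B Estimates for a single leaf

By Pinsker's inequality, both kinds of intervals satisfy
$$L(k)>v\ \Longrightarrow\ \hat\mu_k>v\ \text{ and }\ k\,\mathrm{kl}(\hat\mu_k,v)>\beta(k), \tag{6}$$
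$$L(k)\ge\hat\mu_k-\sqrt{\beta(k)/(2k)}. \tag{7}$$
Below, $B_0$ is a sufficiently large constant.

### B.1 Proof of Lemma 5

This is the usual peeling argument, as in [G13]. We may assume $B\ge B_0$. Let $k_j=(1+1/B)^j$. If $L(k)>\theta$ for some $k\in[k_j,k_{j+1})$, then (6) gives $\hat\mu_k>\theta$ and $\mathrm{kl}(\hat\mu_k,\theta)>\beta(k_j)/k_{j+1}$.

The maximal Chernoff bound states that $\mathbb P_\theta(\exists k\ge m:\hat\mu_k\ge z)\le e^{-m\,\mathrm{kl}(z,\theta)}$ for $z\ge\theta$. So the event above has probability at most
$$\exp\Big(-\frac{\beta(k_j)}{1+1/B}\Big)\le e^{1-B}\Big(1+\frac j{2B}\Big)^{-(1+a)/2}.$$
The sum over $j\ge0$ is $O(Be^{-B})$. ∎

### B.2 Proof of Lemma 6

For $B\ge B_0$, take
$$\eta=B^{-2},\qquad v=\tfrac12+3\eta,\qquad x=\tfrac12+B^{-1/2},\qquad k_0=\lceil4B^2\rceil .$$

(i) For $p\le v\le y$ one has $\mathrm{kl}(y,p)\ge\mathrm{kl}(y,v)+\mathrm{kl}(v,p)$. By (6), $L(k)>v$ thus implies $k\,\mathrm{kl}(\hat\mu_k,v-\eta)\ge B+2k\eta^2$. Chernoff's bound and a sum over $k$ give a probability of at most $e^{-B}/(2\eta^2)\le1/8$.

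(ii) By (7), $L(k_0)\ge\hat\mu_{k_0}-0.4B^{-1/2}$. The standard deviation of $\hat\mu_{k_0}$ is at most $1/(4B)$, so Chebyshev's inequality gives the claim.

(iii) Let $k=\sigma-1$, and suppose $k\ge1$. Put $y=(\hat\mu_k-v)_+$. Since $L(k)\le v$, (7) gives $2ky^2\le\beta(k_0)$. Let
$$t=\ln\frac{x(1-v)}{v(1-x)}\le\frac{x-v}{x(1-x)} .$$
The log-likelihood ratio of $x$ to $v$ on the first $k$ samples is
$$k\big[t(\hat\mu_k-v)-\mathrm{kl}(v,x)\big]\le k\big[ty-2(x-v)^2\big]\le\frac{kt^2y^2}{8(x-v)^2}\le\frac{\beta(k_0)}{(4x(1-x))^2}.$$
As $4x(1-x)=1-4/B$, this is $\beta(k_0)+O(1)$. The same bound is trivial for $k=0$. The last sample adds $O(1)$, and replacing $v$ by $p$ adds $O(k_0\eta)=O(1)$. Finally, $e^{\beta(k_0)}=O(e^B(1+\ln B)^a)$.

For $B<B_0$, take $\eta=\frac18$ and $x=1$. A leaf of mean $\frac34$ has $\overline\mu<1$ almost surely. So some $v\in[\frac34,1)$ satisfies (i) for $\beta\equiv1$, and hence for every larger $\beta$. A run of $k_0$ ones, with $k_0$ constant, gives $L(k_0)>v$ for all $B<B_0$. This proves (ii), and the ratio in (iii) is at most $(8/3)^{k_0}$. ∎

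### B.3 Proof of Lemma 8

(i) Given $j$ ones in $k$ samples, the posterior is $\mathrm{Beta}(j+1,k-j+1)$. If $L(k)>\theta$, then $j/k>\theta$ and $k\,d(j/k,\theta)>B$. By (4), the posterior mass of $[0,\theta]$ is
$$\mathbb P(\mathrm{Bin}(k+1,\theta)\ge j+1)\le\mathbb P(\mathrm{Bin}(k,\theta)\ge j)\le e^{-k\,\mathrm{kl}(j/k,\theta)}\le e^{-\kappa(\theta)B}.$$
Applying this at the first $k$ with $L(k)>\theta$ bounds $\mathbb P(\mu\le\theta<\overline\mu)$. The other bound is symmetric.

(ii) For $B\ge B_0$, take $\eta=1/B$ and $v^+=v+2\eta$. By (i),
$$\mathbb P(\overline\mu\le v^+)\ge v^+-e^{-B}\ge v+\eta .$$

Let $k$ be the least integer with $k\,d(\xi,v)\ge B+(a+1)\ln\ln B$, and let $j=\lceil\xi k\rceil$. Then $k=\Theta(B)$, and both $j/k-\xi$ and $\eta$ are $O(1/k)$. Hence
$$k\,d(j/k,v^+)=k\,d(\xi,v)+O(1)>\beta(k).$$
So $j$ ones among the first $k$ samples imply $\overline\mu>v^+$.

For $\mu\in[v-2\eta,v-\eta]$, this outcome has probability at least $e^{-k\,\mathrm{kl}(j/k,\mu)}/(k+1)$. Since $\xi=1-v$, the equality case of (4) gives
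$$k\,\mathrm{kl}(j/k,\mu)=k\,\mathrm{kl}(\xi,v)+O(1)=\kappa B+O(\ln\ln B).$$
Integrating over this range of $\mu$, of length $1/B$, gives at least $B^{-3}e^{-\kappa B}$.

For $B<B_0$, take $\eta=v/2$. Since $\overline\mu<1$ almost surely, some $v^+\in[v+\eta,1)$ satisfies the first inequality for $\beta\equiv1$, and hence for every larger $\beta$. An initial run of ones of constant length gives $\overline\mu>v^+$ for all $B<B_0$. Such a run occurs together with $\mu\le v/2$ with constant positive probability. ∎

## C The minimax recursion

### C.1 Proof of Lemma 9

The derivative of $f\circ f$ is $b^2\big(x(1-x^b)\big)^{b-1}$. It vanishes at $0$ and $1$, and it first increases and then decreases. It thus equals $1$ at most twice, so $0$, $\xi$ and $1$ are the only fixed points of $f\circ f$. Moreover, $f(f(x))<x$ on $(0,\xi)$ and $f(f(x))>x$ on $(\xi,1)$.

The iterates of $f^{-1}$ therefore converge to $\xi$, uniformly on $[\rho,1-\rho]$. The convergence is geometric because $|f'(\xi)|=\lambda>1$. Since $x_{h-j}=f^{-j}(x_h)$, this proves (i).

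By (i), $F'(\theta)=\prod_{j<h}bx_j^{b-1}$ is within a constant factor of $\lambda^h$, from above and from below. We may assume $\xi\in[\rho,1-\rho]$. The lower bound on $|(f^h)'|$ then holds on the whole segment from $x_0$ to $\xi$. The mean value theorem gives $|x_0-\xi|\le C\lambda^{-h}$. ∎

### C.2 Proof of Lemma 10

Disjoint subtrees are independent, so
$$\mathbb E[X_s\mid Z]=1-\prod_c\mathbb E[X_c\mid Z],$$
with i.i.d. factors. Write the variance of $\mathbb E[X_s\mid Z]$ at height $j$ as $x_j(1-x_j)r_j$, where $r_j\in[0,1]$. At height $j+1$ the variance is $(x_j^2+x_j(1-x_j)r_j)^b-x_j^{2b}$. Therefore
$$r_{j+1}=G_{x_j}(r_j),\qquad G_x(r)=\frac{(x+(1-x)r)^b-x^b}{1-x^b}.$$
Here $G_x$ is the generating function of a $\mathrm{Bin}(b,1-x)$ variable $J$ conditioned to be positive. Its mean is $m(x)=b/(1+x+\dots+x^{b-1})\ge1$, and $m(\xi)=\lambda$.

Let $u_j=1-r_j$. Then $u_0=\mathbb E[\pi(1-\pi)]/(x_0(1-x_0))$, so $\lambda^hu_0\to\infty$. Also $u_{j+1}=\mathbb P(Y>0)$, where $Y$ is $\mathrm{Bin}(J,u_j)$ given $J$. The inequality $\mathbb P(Y>0)\ge(\mathbb EY)^2/\mathbb E[Y^2]$ gives
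$$\frac1{u_{j+1}}\le\frac1{m(x_j)\,u_j}+b^2 .$$

The function $\ln m$ is Lipschitz. By Lemma 9(i), any product of $i$ consecutive factors $m(x_j)$ is thus at least a constant times $\lambda^i$. Iterating the last display yields
$$\frac1{u_j}\le C_1\Big(1+\frac1{\lambda^ju_0}\Big),\qquad C_1=C_1(\rho,b).$$
Fix $k$. For large $h$ we then have $u_j\ge1/(2C_1)$ for all $j\in[h-k,h]$.

By Lemma 9(i), $\mathbb P(J\ge2)\ge(1-x_j)^b\ge q$ for a constant $q>0$. Hence
$$r_{j+1}\le(1-q)r_j+qr_j^2=r_j(1-qu_j).$$
Applying this over the last $k$ levels gives $\limsup_hr_h\le(1-q/(2C_1))^k$. As $k$ is arbitrary, $r_h\to0$. ∎
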